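# THE OPTIMAL WORST-CASE RATE FOR DISCRETIZING SMOOTH BI-OBJECTIVE PROBLEMS ON A COMPACT SET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A basic approach to bi-objective simulation optimization fixes finitely many feasible points, simulates them, and keeps those that appear non-dominated. We determine how many points are needed, in the worst case over compact feasible sets in $[0,1]^q$, when the objectives have bounded Lipschitz gradients. The error is the Hausdorff distance between the regions dominated by the Pareto set and by its discretization. For every $q\ge2$, each compact set contains $\varepsilon^{-(3q+1)/4-o(1)}$ or fewer points, chosen without knowledge of the objectives, that guarantee error $\varepsilon$. On some compact set this exponent cannot be improved, even for quadratics with spherical level sets. Bounds based on dispersion give the exponent $q$. Under sub-Gaussian noise and equal allocation, the optimal worst-case simulation budget for this procedure is $\varepsilon^{-(3q+9)/4+o(1)}$.

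## 1 INTRODUCTION

We study

$$\text{Problem } M:\quad \text{minimize } \{\mathbf f(\mathbf x)=(\mathrm E[F_1(\mathbf x,\xi)],\mathrm E[F_2(\mathbf x,\xi)])\}\quad\text{s.t.}\quad \mathbf x\in\mathcal X,$$

where $\mathcal X\subset\mathbb R^q$ is compact and $\mathbf f=(f_1,f_2)$ is available only through simulation. Write $\mathcal P$ for the Pareto set, which consists of the non-dominated points of $\mathbf f(\mathcal X)$.

Ondes and Hunter (2021) ask how well the following procedure performs. Fix a set $\mathcal X_m\subseteq\mathcal X$ of $m$ points, average $n$ i.i.d. replications at each, and return the set $\hat{\mathcal E}_m(n)$ of points whose averages are non-dominated. They bound its deterministic error through the dispersion of $\mathcal X_m$, as Yakowitz et al. (2000) do for one objective. We ask what the procedure achieves with the best possible $\mathcal X_m$.

For a finite set $\mathcal S\subseteq\mathcal X$, define

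$$\operatorname{err}(\mathcal S,\mathbf f):=\mathbb H\big(\mathcal P+\mathbb R^2_+,\ \mathbf f(\mathcal S)+\mathbb R^2_+\big)=\max_{\mathbf x\in\mathcal X}\ \min_{\mathbf x'\in\mathcal S}\ \max_{l=1,2}\ \{f_l(\mathbf x')-f_l(\mathbf x)\},$$

where $\mathbb H$ is the Hausdorff distance in the maximum norm. This is the additive $\varepsilon$-indicator. Let $Z$ be the largest absolute error among the $2m$ sample averages. Every estimated objective vector is weakly dominated by that of a returned point, so

$$\mathrm E[\operatorname{err}(\hat{\mathcal E}_m(n),\mathbf f)]\le \operatorname{err}(\mathcal X_m,\mathbf f)+2\,\mathrm E[Z].\tag{1}$$

We find the optimal exponent for the deterministic term under the following assumption, which involves no convexity.

**Assumption 1** The feasible set and the objectives satisfy the following conditions:

1. The set $\mathcal X\subseteq[0,1]^q$, $q\ge2$, is nonempty and compact.
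2. Each $f_l$ is differentiable on $[0,1]^q$, with $\|\nabla f_l\|\le1$ and $\nabla f_l$ Lipschitz with constant 1.

## 2 THE MAIN RESULT

Let $m(\mathcal X,\varepsilon)$ be the least size of a set $\mathcal S\subseteq\mathcal X$ such that $\operatorname{err}(\mathcal S,\mathbf f)\le\varepsilon$ for every $\mathbf f$ in Assumption 1. A set with dispersion $\varepsilon$ shows that $m(\mathcal X,\varepsilon)=O(\varepsilon^{-q})$.

For objectives that are only Lipschitz, minimizing dispersion is worst-case optimal (Žilinskas 2013; Pardalos et al. 2017). The bounds of Ondes and Hunter (2021, 2023) for convex quadratics, and their analysis of the stochastic error (Ondes and Hunter 2025), also rest on space-filling points. For one smooth objective, the $\varepsilon$-kernels of Agarwal et al. (2004), applied after lifting $\mathcal X$ to a paraboloid, give $O(\varepsilon^{-q/2})$ points. For two objectives the answer lies strictly between these rates.

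**Theorem 1** Let $q\ge2$.

1. For each $\eta>0$ there is a constant $C(q,\eta)$ such that $m(\mathcal X,\varepsilon)\le C(q,\eta)\,\varepsilon^{-(3q+1)/4-\eta}$ for every $\mathcal X$ in Assumption 1 and every $\varepsilon\in(0,1)$.
2. There is a compact $\mathcal X^*\subset[0,1]^q$ with $m(\mathcal X^*,\varepsilon)\ge\varepsilon^{-(3q+1)/4+o(1)}$ as $\varepsilon\to0$. This remains true if both objectives must be convex quadratics with spherical level sets.

Thus the best worst-case error from $m$ points is $m^{-4/(3q+1)+o(1)}$. In the plane this is $m^{-4/7+o(1)}$, against $m^{-1/2}$ from dispersion. The theorem also determines the simulation budget.

**Corollary 2** Let Assumption 1 hold, and let each $F_l(\mathbf x,\xi)-f_l(\mathbf x)$ be sub-Gaussian with variance proxy 1. For each $m$ there is a set $\mathcal X_m$ of at most $m$ points, independent of $\mathbf f$, such that

$$\mathrm E[\operatorname{err}(\hat{\mathcal E}_m(n),\mathbf f)]\le m^{-4/(3q+1)+o(1)}+2\sqrt{2\log(4m)/n},$$

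where $o(1)\to0$ as $m\to\infty$. Hence a budget $mn=\varepsilon^{-(3q+9)/4-o(1)}$ guarantees expected error $\varepsilon$. On $\mathcal X^*$, no choice of $\mathcal X_m$ and $n$ gives this guarantee with a smaller exponent.

The proof connects discretization with incidence geometry. Consider points in the unit square, each with a line through it that stays $\delta$ away from the other points. Cohen et al. (2025) show that there are at most $\delta^{-3/2-o(1)}$ such points. Pohoata (2026), building on Hunter et al. (2026), shows that this is sharp, and our lower bound adapts his trace-zero construction.

Our upper bound borrows from Cohen et al. (2025) the rescaling of boxes, the search for a scale at which positions and directions decouple, and the high–low method of Roth (1972) and Guth et al. (2019). Their theorem does not apply here, because a dominance region extends to only one side of its point, in a direction that varies with the point. Proposition 3 is the one-sided bound that we need, in every dimension.

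## 3 THE LOWER BOUND AND THE STOCHASTIC ERROR

Throughout, $d=q-1$.

*Proof of Theorem 1, Part 2.* Fix a totally real number field of degree $D$, embedded in $\mathbb R$. Take algebraic integers $k_1,\dots,k_d$ whose conjugates are at most $H$ in absolute value, and an algebraic integer $h$ of trace zero whose conjugates are at most $H^2$ in absolute value. Counting lattice points gives order $H^{Dd+2(D-1)}$ choices. Define the bounded vectors

$$\mathbf y=\big(k/H,\ (\textstyle\sum_i k_i^2+h)/H^2\big),\qquad \nu=(-2k/H,\ 1).$$

For two distinct choices,

$$H^2\,\nu\cdot(\mathbf y'-\mathbf y)=\textstyle\sum_i(k_i'-k_i)^2+h'-h.$$

This algebraic integer has positive trace if $k'\ne k$, and equals $h'-h\ne0$ otherwise. Its norm is therefore at least 1 in absolute value, and its conjugates are $O(H^2)$. Hence $|\nu\cdot(\mathbf y'-\mathbf y)|\ge\kappa:=c_DH^{-2D}$. The number of points has order $\kappa^{-(q+1)/2+1/D}$.

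Shrink this set by the factor $\kappa$, and place order $\kappa^{-q}$ translates in the unit cube at mutual distance at least $\kappa$. For a point $\mathbf x$ of the union, with its vector $\nu$, take the objectives

$$f_{1,2}(\mathbf x')=c\big(\|\mathbf x'-\mathbf x\|^2\pm\nu\cdot(\mathbf x'-\mathbf x)\big).$$

They satisfy Assumption 1 for a small $c=c(q)$. Both vanish at $\mathbf x$, and their maximum is at least $c\kappa^2$ at every other point of the union. An error below $c\kappa^2$ therefore requires every point, and the number of points has order $\kappa^{-(3q+1)/2+1/D}$.

To obtain a single set, use $\kappa=2^{-j}$ with $D\to\infty$ slowly. Scale the $j$th set and its vectors $\nu$ by a small multiple of $j^{-2}$, place the copies in a row with gaps of order $j^{-2}$, and let $\mathcal X^*$ be the closure of their union. The whole $j$th copy is then required for errors below a constant times $j^{-4}4^{-j}$. ∎

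*Proof of Corollary 2.* The upper bound follows from (1), Theorem 1, and $\mathrm E[Z]\le\sqrt{2\log(4m)/n}$.

On $\mathcal X^*$, noiseless problems force $m\ge m(\mathcal X^*,\varepsilon)$. Next fix an isolated point $\mathbf x_0$ and let $f_1=f_2=C\varepsilon\|\mathbf x-\mathbf x_0\|^2$, with $C$ so large that all other feasible values exceed $4\varepsilon$. Add the same standard normal noise to both objectives at $\mathbf x_0$ only. If $n$ is below a small multiple of $\varepsilon^{-2}$, then $\mathbf x_0$ is not returned with probability at least $1/3$, and the expected error exceeds $\varepsilon$. ∎

## 4 A ONE-SIDED INCIDENCE BOUND

### 4.1 Jets and Boxes

We work along sequences with $\delta\to0$ and pass to subsequences freely. We write $A\lesssim B$ for $A\le\delta^{-o(1)}B$, and $A\approx B$ if also $B\lesssim A$.

A *jet* is a tuple $\omega=(x,y,z,a,g)$ with $x,a,g\in\mathbb R^d$ and $y,z\in\mathbb R$. For an ordered pair $(\omega,\omega')$, write $\Delta x=x'-x$, and similarly for the other coordinates, and set

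$$D_1=\Delta y-a\cdot\Delta x,\qquad D_2=\Delta z-g\cdot\Delta x.$$

A *configuration* is a probability measure $\mu$ on jets with $x,y,a,g=O(1)$ and $\log(2+\sup|z|)\lesssim1$. For two independent samples, put

$$Q(w)=w^{-1}\mathrm P(|D_1|\le w,\ D_2\le0),\qquad Q^+(w)=w^{-1}\mathrm P(|D_1|\le w,\ D_2\le w).$$

A *shape* is a parallelogram $K=\{k\in\mathbb R^2:|k_1|\le w_1,\ |k_2-\lambda k_1|\le w_2\}$ with $w_1,w_2,|\lambda|w_1\le1$. Its area is $|K|$. The *box* with center $\omega_0$, radius $u\le1$ and shape $K$ consists of the jets with

$$\|x-x_0\|_\infty\le u,\qquad (a_i-a_{0,i},\,g_i-g_{0,i})\in K\ \text{ for all } i,\qquad |D_1(\omega_0,\omega)|\le uw_1.$$

A box does not restrict $z$. Dilating $u$ or $K$ by a constant gives a set covered by $O(1)$ boxes, so we ignore such dilations. In particular, any symmetric convex body in $[-1,1]^2$ may serve as a shape.

The *type* of a box is $\zeta=(s,v)$, where $u=\delta^s$ and $w_1w_2=\delta^v$. Put $|\zeta|=s+v$. Let $\delta^{G(\zeta)}$ be the supremum of the masses of boxes of type $\zeta$. By subdividing boxes, we see that up to $o(1)$ the function $G$ vanishes at 0 and is nondecreasing and $q$-Lipschitz in each variable.

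To *zoom* on a subset of a box, condition $\mu$ on it and use the new coordinates

$$\Big(\frac{x-x_0}{u},\ \frac{D_1(\omega_0,\omega)}{uw_1},\ \frac{(D_2-\lambda D_1)(\omega_0,\omega)}{uw_2},\ \frac{a-a_0}{w_1},\ \frac{g-g_0-\lambda(a-a_0)}{w_2}\Big).$$

This replaces $D_1$ by $D_1/(uw_1)$ and $D_2$ by $(D_2-\lambda D_1)/(uw_2)$. Boxes of the zoom correspond to boxes of $\mu$, and types add. If the subset has mass $\pi$, then

$$Q_{\rm zoom}(w)\le\pi^{-2}Q^+_\mu(w).\tag{2}$$

We call this the *full model*. In the *plain model*, $g\equiv0$, the coordinate $z$ is an integer that zooming leaves unchanged, and only shapes with $w_2=1$ and $\lambda=0$ are used. There $Q^+(w)=Q(w)$ for $w<1$. The *plain version* of a full configuration replaces $(z,g)$ by $(\lfloor z\rfloor,0)$.

For $p=(\alpha,\beta)$, a configuration is *$p$-regular up to $r$ with loss $e$* if $G(\zeta)\ge p\cdot\zeta-e-o(1)$ for $|\zeta|\le r$. When no loss is mentioned, it is zero.

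**Proposition 3** In either model, if $\alpha+\beta>d+2$ and $\mu$ is $p$-regular up to $r>0$, then $Q(\delta^r)\gtrsim1$.

### 4.2 Three Lemmas

For $\tau\in\mathbb R^2$, let $T=\max(1,|\tau_1|,|\tau_2|)$ and $K_\tau=\{k\in[-1,1]^2:|\tau\cdot k|\le1\}$. The area of $K_\tau$ has order $1/T$. Let $m_1(\tau)$ be the largest mass of a box with radius $1/T$ and shape $[-1,1]^2$. Let $m_2(\tau)$ be the largest mass of a box with radius 1 and shape $K_\tau$.

**Lemma 4** Let $0<\gamma\le1/2$ and $0<t\le r$. Suppose that

$$T^{d+2+4\gamma}m_1(\tau)m_2(\tau)\lesssim\delta^{-2e}\quad\text{whenever } |\tau_1|\lesssim\delta^{-r},\ |\tau_2|\lesssim\delta^{-t},\tag{3}$$

where only $\tau_2=0$ is required in the plain model. Then

$$Q^+(\delta^t)\lesssim Q(\delta^r)+\delta^{2\gamma t-e}.\tag{4}$$

In the plain model we also have, for each fixed integer $C\ge0$,

$$\delta^{-r}\mathrm P(|D_1|\le\delta^r,\ |\Delta z|\le C)\lesssim\delta^{-t}\mathrm P(|\Delta z|\le C)+\delta^{2\gamma t-e}.\tag{5}$$

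Condition (3) holds if $\mu$ is $p$-regular up to $r$ with loss $e$ and $\alpha+\beta\ge d+2+4\gamma$.

*Proof.* The last assertion is immediate. Write $\mathbf e(\cdot)=\exp(2\pi i\,\cdot)$ and $S(\tau)=\mathrm E\,\mathbf e(\tau_1D_1+\tau_2D_2)$. Fix $\tau_2$, and let $\tau_1$ run over a range on which $T$ varies by a factor of at most 2. We claim that

$$\int|S(\tau)|\,d\tau_1\lesssim\big(T^{d+2}\sup m_1m_2\big)^{1/2}\lesssim\delta^{-e}T^{-2\gamma}.\tag{6}$$

Choose $\psi$ on $\mathbb R^d$ with $\hat\psi$ smooth and compactly supported, and with $\psi\ge1$ on the range of $x$. Put $b=y-a\cdot x$. Then $S(\tau)=\int A(\tau_1,k)B(\tau_1,k)\,dk$, where

$$A=\mathrm E\big[\mathbf e(\tau_1y+\tau_2z-k\cdot x)/\psi(x)\big],\qquad B=\mathrm E\big[\mathbf e(-\tau_1b-\tau_2(z-g\cdot x))\,\hat\psi(\tau_1a+\tau_2g-k)\big].$$

Only $(\tau_1,k)=O(T)$ contributes. Majorizing this region by a function whose Fourier transform is supported in a ball of radius $1/T$ gives $\iint|A|^2\lesssim T^{d+1}m_1$ on it.

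For $B$, there is a smooth compactly supported $\Psi$ such that

$$\int|B|^2dk=\mathrm E\big[\mathbf e(\tau_1\Delta b+\tau_2\Delta(z-g\cdot x))\,\Psi(\tau_1\Delta a+\tau_2\Delta g)\big].$$

Cover the range of $\tau_1$ by $O(T/\ell)$ smooth bumps of length $\ell=T/(10\max(1,|\tau_2|))$. A pair contributes to the bump centered at $\tau_1^0$ only if $\Delta a=O(1/\ell)$ and $\tau_1^0\Delta a+\tau_2\Delta g=O(1)$. Integrating by parts twice bounds its contribution by $O(\ell(1+\ell|\Delta b|)^{-2})$. For fixed $\omega$, the contributing jets $\omega'$ with $b'$ in an interval of length $1/\ell$ lie in $O(1)$ boxes of radius 1 and shape $K_{(\tau_1^0,\tau_2)}$. Hence $\iint|B|^2\lesssim T\sup m_2$, and Cauchy–Schwarz gives (6). In the plain model $\tau_2$ enters only through unimodular weights, so (6) holds for every $\tau_2$ with $T=\max(1,|\tau_1|)$.

Let $0\le\phi\le1$ be smooth, supported on $[-1,1]$, and equal to 1 on $[-1/2,1/2]$. For a cutoff $\chi$, set

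$$I(w,c)=w^{-1}\mathrm E[\phi(D_1/w)\chi(D_2-c)]=\iint\hat\phi(w\tau_1)\hat\chi(\tau_2)\,\mathbf e(-c\tau_2)S(\tau)\,d\tau.$$

In the full model, let $\chi$ be the indicator of an interval smoothed at scale $\delta^t$, equal to 1 on $[-\sup|D_2|-2,-\delta^t]$ and to 0 on $[0,\infty)$. Then $\|\hat\chi\|_1\lesssim1$, $Q^+(\delta^t)\le2I(2\delta^t,2\delta^t)$, and $I(\delta^r,0)\le Q(\delta^r)$.

The factors $\hat\phi(w\tau_1)\mathbf e(-c\tau_2)$ in these two integrals differ by $O(\min(1,\delta^tT))=O((\delta^tT)^{2\gamma})$. Frequencies outside the range in (3) are negligible by rapid decay. Summing (6) over dyadic $T$ shows that the integrals differ by $\lesssim\delta^{2\gamma t-e}$, which proves (4).

In the plain model, keep $c=0$ and let $\chi$ agree on the possible integer values of $\Delta z$ with the indicator of $\Delta z\le0$, or of $|\Delta z|\le C$. The same comparison gives (4) and (5). ∎

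The second lemma uses the change of variables of Minty (1962).

**Lemma 5** Let $\mu$ be supported in a box with radius $u$ and shape $K$. Put $h=\max_{k\in K}|k_2|$ and $w=\delta^\sigma$, with $\sigma>0$. Suppose that for some $\eta>0$, all boxes with radius $wu$ and shape $K\cap\{|k_2|\le wh\}$ have mass $\lesssim w^{d+2+\eta}$. Then $\mathrm P(D_2\le-uhw^2)\gtrsim w^d$.

*Proof.* Put $X=\Delta x/u$ and $Y=\Delta g/h$. Partitioning the range of $x/u+g/h$ into small cubes gives $\mathrm P(\|X+Y\|\le w)\gtrsim w^d$.

The smaller shape contains $wK$. So for fixed $\omega$, the jets $\omega'$ with $\|X\|\le3w$ and $\|Y\|\le4w$ lie in $O(w^{-2})$ of the smaller boxes, and have mass $\lesssim w^{d+\eta}$. Thus, with probability $\gtrsim w^d$, both $\|X+Y\|\le w$ and $\|X\|>3w$. For such pairs $X\cdot Y\le-6w^2$. The result follows from the identity

$$D_2(\omega,\omega')+D_2(\omega',\omega)=\Delta g\cdot\Delta x.\tag{7}$$

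∎

The third lemma finds a flat piece of a Lipschitz function whose slope is extremal. Differentiating by extremizing the slope is an idea of Preiss (1990).

**Lemma 6** Let $V\ge0$ be Lipschitz near the origin of $\mathbb R^2_+$, with $V(0)=0$, and let $\gamma>0$. Let $\mathcal U$ be the set of locally uniform limits on $\mathbb R_+^2$ of $\rho^{-1}V(\zeta+\rho\,\cdot)$ as $\zeta\to0$ and $\rho\to0$. Suppose there are no $U\in\mathcal U$, $L>0$, and $b\in\mathbb R^2$ with $b_1+b_2>0$ or $b_1=-b_2>0$, such that

$$U(0)\le\gamma L/2\quad\text{and}\quad U(\zeta)\ge U(0)+b\cdot\zeta\ \text{ for all }|\zeta|\le L.\tag{8}$$

Then for every $M$, some $U\in\mathcal U$ vanishes at $(0,0),(0,1),\dots,(0,M)$.

*Proof.* The family $\mathcal U$ is closed under limits and under translation by vectors in $\mathbb R^2_+$, and some member vanishes at 0. Write $\ell(s,v)=s-v$.

First we show that zeros propagate in the direction $(1,1)$. Otherwise, after a translation, $U(0)=0$ but $U\ge c>0$ on $\{|\ell|\le\theta,\ T-\theta\le|\zeta|\le T\}$ for some $T,\theta>0$. With $\Lambda=4T/\theta^2$, minimize $U+\sigma(\Lambda\ell^2-|\zeta|)$ over $\{|\ell|\le\theta,\ |\zeta|\le T\}$. The minimum is at most 0, so a minimizer $\zeta_0$ has $U(\zeta_0)\le\sigma T$ and $|\ell(\zeta_0)|\le\theta/2$. For small $\sigma>0$ it also has $|\zeta_0|<T-\theta$. Hence, for $|\zeta|\le L:=\min(\theta/2,1/(2\Lambda))$,

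$$U(\zeta_0+\zeta)-U(\zeta_0)\ge\sigma\big(|\zeta|/2-2\Lambda\ell(\zeta_0)\ell(\zeta)\big).$$

For small $\sigma$, this is excluded by (8).

Now suppose that $U$ vanishes at $(j,0)$ for $j=0,\dots,M-1$. We claim that $\inf_{T\ge0}U(M+T,T)=0$. Otherwise $U\ge c>0$ on a strip $|\ell-M|\le\theta$. On $\{\ell\le M\}$, the function $U-\sigma(\ell-M+1)$ has infimum in $[-\sigma,0]$. Take a minimizing sequence along which it is nonpositive. Along this sequence $U\le\sigma$, so $\ell<M-\theta$ if $\sigma<c$. For small $\sigma$, a limit of the corresponding translates satisfies (8) with $b=(\sigma,-\sigma)$ and $L=\theta$. This proves the claim.

A limit of diagonal translates of $U$ therefore vanishes at $(j,0)$ for all $j\le M$. By induction such a function exists for every $M$. It vanishes at each $(M,M-j)$, and translating by $(M,0)$ finishes the proof. ∎

### 4.3 Proof of Proposition 3

The argument is run first in the plain model and then in the full model, where it uses the plain result.

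Fix $\gamma\in(0,1/2]$. Call $p$ *bad* if $\alpha+\beta\ge d+2+4\gamma$ and some configuration is $p$-regular up to 1 with $Q(\delta)\lesssim\delta^\gamma$. Since $\gamma$ is arbitrary and $\delta$ may be replaced by $\delta^r$, it suffices to show that no $p$ is bad.

By diagonalization, examples with arbitrarily small loss suffice to make $p$ bad. The bad set is therefore closed, and it is bounded because $\alpha,\beta\le q$. Suppose it is nonempty. Choose a bad $p$ that maximizes $\alpha+\beta$ and, subject to this, maximizes $\alpha$. Let $\mu$ be a corresponding configuration. By (4), $Q^+(\delta^{1/2})\lesssim\delta^\gamma$.

Call a set *large* if its mass is $\gtrsim1$. Conditioning on a large set preserves these properties.

**Step 1: Many types attain the regularity bound.** For a given type, repeatedly remove a heaviest box until half the mass is gone. Keep only the removed pieces whose masses lie in the dyadic range $[\pi,2\pi]$ that carries the most mass. The retained set is large, it is covered by at most $1/\pi$ boxes of this type, and it meets each such box in mass $O(\pi)$.

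Do this in turn for a grid of types whose mesh tends to zero slowly. We may then assume that $G$ converges to a Lipschitz function, also written $G$, and that the support is covered by $\lesssim\delta^{-G(\zeta)}$ boxes of each type $|\zeta|\le1$.

We claim that $V(\zeta)=G(\zeta)-p\cdot\zeta$ satisfies the hypothesis of Lemma 6. Suppose (8) holds for $U=\lim\rho_j^{-1}V(\zeta_j+\rho_j\,\cdot)$, and zoom on a heaviest box of type $\zeta_j$. The zoom is $p$-regular up to $1/2$ with loss $V(\zeta_j)$. By (2) and (4), for large $j$ it satisfies

$$Q(\delta^{L\rho_j})\lesssim\delta^{\gamma-2G(\zeta_j)}+\delta^{2\gamma L\rho_j-V(\zeta_j)}\lesssim\delta^{\gamma L\rho_j}.$$

By (8), it is also $(p+b)$-regular up to $L\rho_j$ with loss $o(\rho_j)$. Replacing $\delta$ by $\delta^{L\rho_j}$ shows that $p+b$ is bad, contrary to the choice of $p$.

Fix an integer $N>q/\gamma$, and apply Lemma 6 with $M=3(N^2+1)^2$. Diagonalize, with $\delta\to0$ much faster than $\rho\to0$. Then replace $\delta$ by $\delta^\rho$ and put $R=1/\rho$. We obtain a configuration and numbers $s,v=o(R)$ such that, with $u=\delta^s$:

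- (A) Every box of type $|\zeta|\le R$ has mass $\lesssim\delta^{p\cdot\zeta}$.
- (B) For $j=0,\dots,M$, the support is covered by $\lesssim u^{-\alpha}\delta^{-\beta(v+j)}$ boxes of type $(s,v+j)$.

A *tight cell* is a set of mass $\approx u^\alpha|K|^\beta$ inside a box of radius $u$, shape $K$, and type $o(R)$. Its zoom is $p$-regular up to $R/2$. Applying (2) and (4) before the diagonalization, as above, gives:

- (C) The zoom on any tight cell has $Q^+(\delta^t)\lesssim\delta^{2\gamma t}$, for $t$ in any compact subset of $(0,\infty)$.

A *tight partition* divides a large set into tight cells whose shapes have comparable areas. By (A) and (B), there is one of each type $(s,v+j)$. A tight partition stays tight on a large subset once the cells that have become light are discarded. By pigeonholing, we may therefore make any bounded list of lengths and areas constant up to a factor of 2. We do so without further comment.

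**Step 2: A nested chain.** We construct $N^2+1$ tight partitions, each refining the previous one. The shape of each cell will lie in a constant dilate of its parent's shape, and the ratio of their areas will be $O(\delta)$.

In the plain model, (A) shows that a tight cell meets $\lesssim1$ tight cells of any coarser type. Successive common refinements then give the chain.

In the full model, we first localize $z$. Zoom on a tight cell. The plain result gives $\mathrm P(|D_1|\le\delta,\ \lfloor z'\rfloor\le\lfloor z\rfloor)\gtrsim\delta$. By (C), almost all these pairs have $D_2>0$, and hence $\Delta z=O(1)$. Now (5), applied to the plain version, gives $\mathrm P(\Delta z=O(1))\gtrsim\delta^t$ for every $t\in(0,1)$. So a unit interval of $z$ carries mass $\gtrsim1$.

Restrict each cell to such an interval, treating the $M+1$ partitions in turn. In the original coordinates, any two jets in a cell of shape $K$ are then *$K$-close*, meaning that

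$$\Delta x=O(u),\qquad(\Delta a_i,\Delta g_i)\in O(1)K\ \text{ for all } i,\qquad(D_1,D_2)\in O(u)K.$$

A set of jets that are all $K$-close to one jet lies in $O(1)$ boxes of shape $K$. A pair that is $K$-close and $K'$-close is $(K\cap K')$-close. A $K$-close step followed by a $K'$-close step is $(K+K')$-close.

Take two such tight partitions $\mathcal T$ and $\mathcal T'$, where the shapes $K$ of $\mathcal T$ have diameter at least comparable to that of the shapes $K'$ of $\mathcal T'$. Arrange that $|K+K'|$ has a fixed order $A$ whenever two cells meet. Then $K+K'$ is comparable to the rectangle $K^+$ of area $A$ whose long axis is that of $K$. The essential point is that $K^+$ depends on $K$ alone. Also, $|K\cap K'|$ has order $|K||K'|/A$, as one sees by simultaneously diagonalizing comparable ellipses. Two operations are now available.

*Refinement.* The cells of $\mathcal T'$ that meet a given cell of $\mathcal T$ lie in $O(1)$ boxes of shape $K^+$. By (A), there are $\lesssim(A/|K'|)^\beta$ of them. The common refinement thus has $\lesssim u^{-\alpha}|K\cap K'|^{-\beta}$ cells, so it is tight with shapes $K\cap K'$.

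*Coarsening.* We group the cells of $\mathcal T'$. While the ungrouped cells carry half its mass, some cell of $\mathcal T$ meets their union in mass $\gtrsim u^\alpha|K|^\beta$. Each single intersection has mass $\lesssim u^\alpha|K\cap K'|^\beta$, so this cell meets $\gtrsim(A/|K'|)^\beta$ ungrouped cells. Their union is a tight cell of shape $K^+$. Repeating this gives a tight partition that $\mathcal T'$ refines.

Consider the lengths and widths of the shapes in our $M+1$ partitions. Their logarithms to base $\delta$ sum to $v+j+o(1)$. By the choice of $M$, there are $N^2+1$ partitions whose widths, or whose lengths, differ pairwise by factors of at least $1/\delta$.

In the first case, refine successively in order of decreasing width. Each step cuts the current shape by a strip narrower than it by a factor $O(\delta)$. In the second case, coarsen successively in order of increasing length. Each step adjoins a segment longer than the current shape by a factor of order at least $1/\delta$. Either way we obtain the chain.

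**Step 3: The contradiction.** At each step of the chain, the logarithm to base $\delta$ of the ratio of the parameters $w_1$ converges in $[0,\infty]$. We can keep $N+1$ levels so that one of the following holds.

- *Narrowing case.* All $N$ limits are positive. Fix $t\in(0,1)$ below all of them, and let *cubes* be the cubes of side $u\delta^t$ in $x$. This is the case that occurs in the plain model.
- *Level case.* All $N$ limits are zero. Fix $t=1/2$, and let *cubes* be the cubes of side $\delta^t$ in the coordinates $(x,y)$ of the zoom on each coarsest cell.

Consider the $N+1$ partitions and their refinements by cubes. Pass to a large set on which, in each of them, all nonempty parts have equal mass up to $\approx$. To do so, pigeonhole the dyadic masses, and then repeatedly delete parts that retain less than a sufficiently small $\delta^{o(1)}$ fraction of their mass.

A cell of level $l$ now meets $\approx n_l$ cubes, with roughly equal masses. Here $1\le n_N\lesssim\dots\lesssim n_0\lesssim\delta^{-qt}$, so some $l$ has $n_{l+1}/n_l\gtrsim\delta^{qt/N}$. Zoom on a cell of level $l$.

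Define *sites* to be the cubes in the level case, and the cubes subdivided by intervals of length $\delta^t$ in $y$ in the narrowing case. The number $n^*$ of sites is $\lesssim n_l$ or $\lesssim\delta^{-t}n_l$, respectively. Call $\omega'$ *typical* if the jets $\omega''$ in its site with $z''\le z'$ have mass at least $1/(2n^*)$. Typical jets have mass at least $1/2$.

Call a pair *good* if $|D_1|\lesssim\delta^t$ and $D_2\lesssim\delta^t$. If $(\omega,\omega')$ is good, then so is $(\omega,\omega'')$ for each $\omega''$ as above.

A constant fraction of the mass consists of typical jets in child cells that are at least one quarter typical. The typical part of such a child is still tight. Let $\pi$ be the probability that a pair drawn from it is good.

- In the narrowing case, every pair has $D_1=O(\delta^t)$. In the plain model, symmetry gives $\pi\ge1/2$. In the full model, Lemma 5 with $w=\delta^{t/N}$ applies by (A), and gives $\pi\gtrsim\delta^{dt/N}$.
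- In the level case, the child's shape has $w_1\approx1$, $|\lambda|\lesssim1$ and $w_2\lesssim\delta$ in the present coordinates. Apply the plain result to the plain version of the child's zoom. It gives, with probability $\gtrsim\delta^t$, pairs with $|D_1|\lesssim\delta^t$ and $D_2-\lambda D_1\le O(w_2)$. Thus $\pi\gtrsim\delta^t$.

On average, the good partners of $\omega$ occupy $\gtrsim\pi n_{l+1}$ sites. Each such site supplies good partners of mass at least $1/(2n^*)$ in the parent cell. In both cases,

$$Q^+(\delta^{t-o(1)})\gtrsim\delta^{-t}\pi\,n_{l+1}/n^*\gtrsim\delta^{2qt/N}.$$

Since $N>q/\gamma$, this contradicts (C). ∎

## 5 THE UPPER BOUND

We first bound the number of points that can all be indispensable.

**Lemma 7** Let $(x_i,y_i)\in[0,1]^d\times[0,1]$ and $a_i,b_i\in\mathbb R^d$ for $i=1,\dots,N$. Suppose that $\|a_i\|\le C$ and $\sqrt\varepsilon/C\le\|b_i\|\le C$ for a fixed $C$, and that

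$$\|x_j-x_i\|^2+b_i\cdot(x_j-x_i)+|y_j-y_i-a_i\cdot(x_j-x_i)|>\varepsilon\quad\text{for all } i\ne j.\tag{9}$$

Then $N\le\varepsilon^{-(3q+1)/4-o(1)}$.

*Proof.* Fix a small $\eta>0$ and put $\delta=\varepsilon^{1+\eta}$. Losing a logarithmic factor, assume that all $\|b_i\|$ have the same order $\theta\in[\sqrt\varepsilon,1]$. Draw $i$ uniformly, draw $c$ uniformly from $[1/2,1]$, and let $\mu$ be the law of the jet

$$\big(x_i,\ y_i,\ \|x_i\|^2,\ a_i,\ 2x_i-cb_i\big).$$

Then $D_2=\|\Delta x\|^2+cb_i\cdot\Delta x$. Dividing by $c$ and using (9) shows that two jets with $D_2+|D_1|\le\varepsilon/2$ have the same index. Because $c$ is random, each index contributes mass $O(w_2/(\theta N))$ to a box.

For a box of type $(s,v)$, let $uK$ have length $\delta^{1-L_1}$ and width $\delta^{1-L_2}$, and let $uw_1=\delta^{1-L_0}$. Up to $o(1)$, we have $L_0,L_2\le L_1$. Define

$$\Pi=1-s-v+\tfrac d2L_1+\tfrac d4\max(L_2,0).$$

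Call a box *admissible* if $L_0\ge0$ and $w_2\ge\delta$. Choose an admissible box $B$ that maximizes $\mu(B)\delta^{(1+\eta)\Pi}$ up to a factor of 2. Every admissible $B'$ then satisfies

$$\mu(B')/\mu(B)\lesssim\delta^{(1+\eta)(\Pi-\Pi')}.\tag{10}$$

By covering, (10) also holds when admissibility fails only by a factor $\delta^{o(1)}$. We claim that two independent jets from $B$ satisfy

$$\mathrm P(D_2+|D_1|\lesssim\delta)\gtrsim\delta^{L_0+dL_1/2}.\tag{11}$$

Pass to a subsequence on which all exponents converge. There are four cases.

*Case 1: $L_0=0$.* Every pair has $|D_1|\lesssim\delta$. Let $h$ be the length of $K$. With probability $\gtrsim\delta^{dL_1/2}$ we have $\|\Delta x/u+\Delta g/h\|\le\delta^{L_1/2}$. Such pairs have $\Delta g\cdot\Delta x\le\delta$, and (7) gives (11).

*Case 2: $0<L_0<L_1$.* The length of $K$ is $\approx h=\max_K|k_2|$, which exceeds $w_1$ by a power of $1/\delta$. Let $w=\delta^\sigma$ with $\sigma$ small. The smaller boxes in Lemma 5 are admissible. They raise $s+v$ by $2\sigma$ and lower $L_1$ by $2\sigma$, so they lower $\Pi$ by at least $(d+2)\sigma$. By (10), Lemma 5 applies. For small $\sigma$ we have $uhw^2>|D_1|$ and $w^d\ge\delta^{L_0}$, which gives (11).

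In the remaining cases $L_0=L_1>0$, so $|\lambda|\lesssim1$ and $uw_2\approx\delta^{1-L_2}$.

*Case 3: $L_2\le0$.* In the plain version of the zoom on $B$, a box of type $\zeta$ with $|\zeta|\le L_0$ lowers $\Pi$ by $(1+d/2)|\zeta|$. By (10), Proposition 3 applies with $r=L_0$. With probability $\gtrsim\delta^{L_0}$, it gives $|D_1|\le\delta$ and $D_2-\lambda D_1\le O(uw_2)\lesssim\delta$. This proves (11).

*Case 4: $L_2>0$.* In the zoom on $B$, a box of type $(s',v')$ with $s'+v'\le L_2$ is admissible and lowers $\Pi$ by at least $(1+3d/4)s'+(1+d/4)v'$. The two coefficients sum to $d+2$, so (10) and Proposition 3 give $Q(\delta^{L_2})\gtrsim1$.

Next we check (3) with $t=L_2$, $r=L_0$ and $e=0$. Write $T=\delta^{-\sigma}$ and $\sigma'=\min(\sigma,L_2)$. The boxes defining $m_1$ lower $\Pi$ by

$$\sigma+\tfrac d2\sigma+\tfrac d4\sigma'.$$

Up to a factor $\delta^{o(1)}$, the shape $K_\tau$ contains $[-\delta^{L_0},\delta^{L_0}]\times[-\delta^{L_2},\delta^{L_2}]$. So the boxes defining $m_2$ keep $L_2$ nonnegative while lowering $L_1+L_2$ by $\sigma$. They lower $\Pi$ by at least

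$$\sigma+\tfrac d4\sigma'+\tfrac d2(\sigma-\sigma').$$

All these boxes are admissible, and the two amounts sum to $(d+2)\sigma$. Thus (10) gives (3) for some $\gamma>0$, and (4) gives $Q(\delta^{L_0})\gtrsim1$. Undoing the zoom proves (11).

The pairs in (11) share an index, so

$$\delta^{L_0+dL_1/2}\lesssim\frac{w_2}{\theta N\mu(B)},\qquad\text{and hence}\qquad N\lesssim\frac1{\theta\,\mu(B)\,\delta^{\Pi}}.$$

Since $g=2x+O(\theta)$, some box $B_0$ with $u=w_2=\theta$, $w_1=1$ and $\lambda=0$ has mass $\gtrsim\theta^{d+1}$. It is admissible, and $\delta^{\Pi_0}\approx\delta^{1+3d/4}\theta^{-d-2}$. As $\Pi=O(1)$, comparing $B$ with $B_0$ gives $N\lesssim\delta^{-1-3d/4-O(\eta)}$. Finally, $1+3d/4=(3q+1)/4$, and $\eta$ is arbitrary. ∎

*Proof of Theorem 1, Part 1.* Let $\mathcal X_0\subseteq\mathcal X$ be an $\varepsilon$-net with $O(\varepsilon^{-q})$ points. Fix $\mathbf x\in\mathcal X_0$ and $\mathbf f$.

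Write $\mathbf x=(x,y)$, where $y$ is a coordinate in which $\nabla f_1(\mathbf x)-\nabla f_2(\mathbf x)$ is largest in absolute value. This difference is a multiple of $(-a,1)$ for some $a\in[-1,1]^d$. The two gradients therefore define the same linear form $b_0\cdot\Delta x$ on the hyperplane $\Delta y=a\cdot\Delta x$.

Round $a$ to $\varepsilon\mathbb Z^d$, and round $b_0$ to $\sqrt\varepsilon\,(\mathbb Z+\tfrac12)^d$. Taylor's theorem and the inequality $\sqrt\varepsilon\|\Delta x\|\le\varepsilon+\|\Delta x\|^2$ give a constant $C=C(q)$ such that, with $b=b_0/C$,

$$f_l(\mathbf x')-f_l(\mathbf x)\le C\big(\|\Delta x\|^2+b\cdot\Delta x+|\Delta y-a\cdot\Delta x|+\varepsilon\big),\qquad l=1,2.$$

Define the *range* of the triple $(\mathbf x,a,b)$ as the set of $\mathbf x'\in\mathcal X_0$ at which the first three terms sum to at most $\varepsilon$. It contains $\mathbf x$. There are $\varepsilon^{-O(1)}$ triples, and any set that meets all their ranges has error $O(\varepsilon)$ for every $\mathbf f$. We treat each of the $q$ choices of the coordinate $y$ separately.

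By Lemma 7, there is an integer $N=\varepsilon^{-(3q+1)/4-o(1)}$, independent of $\mathcal X$, such that among any $N$ triples, the point of one lies in the range of another. Take any nonempty family of triples. Let $\pi$ be the probability that, for two independent uniform members, the point of the second lies in the range of the first.

Sample $2N$ members, and delete one member from each ordered pair with this property. At least $2N-4N^2\pi$ remain in expectation, and fewer than $N$ always remain. Hence $\pi\ge1/(4N)$, so some point of $\mathcal X_0$ meets at least this fraction of the family's ranges.

Choosing such points greedily meets all ranges with $O(N\log(1/\varepsilon))$ points. Rescaling $\varepsilon$ by a constant completes the proof. ∎

## 6 CONCLUDING REMARKS

For two smooth objectives, the optimal worst-case exponent for a discretization fixed in advance is $(3q+1)/4$ in every dimension $q\ge2$. The design comes from a greedy covering that uses only the feasible set, although the compactness argument leaves $C(q,\eta)$ inexplicit.

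The lower bound also applies to the Hausdorff distance between the Pareto sets themselves, which is at least our error. The upper bound concerns only the dominated regions. Particular feasible sets may need fewer points, and the results do not cover adaptive sampling or estimators that return unsampled points. The area argument in Step 2 of Section 4.3 is planar, so exact exponents for three or more objectives would require further ideas.

## REFERENCES

Agarwal, P. K., S. Har-Peled, and K. R. Varadarajan. 2004. "Approximating extent measures of points". *Journal of the ACM* 51(4):606–635.

Cohen, A., C. Pohoata, and D. Zakharov. 2025. "Lower bounds for incidences". *Inventiones Mathematicae* 240. arXiv:2409.07658.

Guth, L., N. Solomon, and H. Wang. 2019. "Incidence estimates for well spaced tubes". *Geometric and Functional Analysis* 29:1844–1863.

Hunter, Z., C. Pohoata, J. Verstraëte, and S. Zhang. 2026. "Large point-line matchings and small Nikodym sets". arXiv:2601.19879.

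Minty, G. J. 1962. "Monotone (nonlinear) operators in Hilbert space". *Duke Mathematical Journal* 29:341–346.

Ondes, B. E., and S. R. Hunter. 2021. "On the Hausdorff distance between a Pareto set and its discretization". In *Proceedings of the 2021 Winter Simulation Conference*.

Ondes, B. E., and S. R. Hunter. 2023. "An upper bound on the Hausdorff distance between a Pareto set and its discretization in bi-objective convex quadratic optimization". *Optimization Letters* 17:45–74.

Ondes, B. E., and S. R. Hunter. 2025. "Global multi-objective simulation optimization: Error bounds and convergence rates". Preprint, *Optimization Online*.

Pardalos, P. M., A. Žilinskas, and J. Žilinskas. 2017. *Non-Convex Multi-Objective Optimization*. Switzerland: Springer.

Pohoata, C. 2026. "The sharp exponent for the minimal distance problem". arXiv:2607.20422.

Preiss, D. 1990. "Differentiability of Lipschitz functions on Banach spaces". *Journal of Functional Analysis* 91:312–345.

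Roth, K. F. 1972. "On a problem of Heilbronn, II". *Proceedings of the London Mathematical Society* 25:193–212.

Yakowitz, S., P. L'Ecuyer, and F. Vázquez-Abad. 2000. "Global stochastic optimization with low-dispersion point sets". *Operations Research* 48(6):939–950.

Žilinskas, A. 2013. "On the worst-case optimal multi-objective global optimization". *Optimization Letters* 7:1921–1928.
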